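\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{{\bar s}}
\newcommand{\bt}{{\bar t}}
\newcommand{\DM}{\Delta_{\bs}(M)}

\title{A short proof of high probability generalization\\ for uniformly stable algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Vondr\'ak (2019) showed that a $\gamma$-uniformly stable algorithm with values in $[0,1]$, run on $n$ samples, has estimation error $O(\gamma\log(n)\log(n/\delta)+\sqrt{\log(1/\delta)/n})$ with probability at least $1-\delta$. The known proofs use a recursion, a hierarchy of partitions, a transfer to the Boolean cube, or interpolation of operators.

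We prove the theorem in two short steps. Revealing the samples in a random order shows that, up to $2\gamma$, the signed estimation error is an average of martingale sums whose terms are themselves martingale sums. One elementary moment inequality, used twice, finishes the proof. The resulting bound is $O(\gamma\sqrt{\log n}\,\log(1/\delta)+\sqrt{\log(1/\delta)/n})$. It is stronger than the original bound and than that of Bousquet, Klochkov and Zhivotovskiy (2020). Its first term is a factor $\sqrt{\log n}$ above the optimal one, which Nguyen-Cung and Nguyen (2026) obtained by longer arguments.
\end{abstract}

\section{Introduction}
Let $\cP$ be a distribution over a domain $Z$, and let $\bs=(s_1,\ldots,s_n)$ consist of $n$ independent samples from $\cP$. An algorithm $M$ turns $\bs$ into a function $M(\bs)\colon Z\to[0,1]$, whose value at $z$ is written $M(\bs,z)$. The algorithm is $\gamma$-uniformly stable if replacing one sample moves each of these values by at most $\gamma$. The problem is to compare the true mean $\E_\cP[M(\bs)]=\E_{z\sim\cP}[M(\bs,z)]$ with the empirical mean $\cE_\bs[M(\bs)]=\frac1n\sum_{i\in[n]}M(\bs,s_i)$, that is, to bound the {\em estimation error}
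\[
\DM\doteq\bigl|\,{\textstyle\E_\cP}[M(\bs)]-\cE_\bs[M(\bs)]\,\bigr| .
\]

When $M(\bs,z)$ is the loss at $z$ of a model trained on $\bs$, this quantity is the generalization gap. Regularized empirical risk minimization for convex Lipschitz losses \cite{BE02,SSSS10} and gradient descent on smooth convex losses \cite{HRS16} are uniformly stable. In both cases the useful value of $\gamma$ is about $1/\sqrt n$, so one wants tail bounds in which $\gamma$ is not multiplied by a power of $n$.

\subsection{Prior work}
Bousquet and Elisseeff \cite{BE02} bounded $\DM$ by $O((\gamma\sqrt n+1/\sqrt n)\sqrt{\log(1/\delta)})$ with probability $1-\delta$. Feldman and Vondr\'ak first replaced $\gamma\sqrt n$ by $\sqrt\gamma$ \cite{FV18}. They then proved the theorem that is the subject of this paper \cite[Theorem 1.1]{FV19}: for a constant $c$ and every $\delta\in(0,1)$,\footnote{As in \cite{BKZ20}, $\log x$ stands for $\max\{1,\ln x\}$ throughout. This changes nothing for $n\ge4$ and $\delta\le1/e$, the range treated by the proof in \cite{FV19}. Some such convention is needed as $\delta\to1$: if $M(\bs,z)=z$ is a fair bit and $n$ is odd, then $\gamma=0$ and $\DM\ge1/(2n)$ always.}
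\begin{equation}\label{eq:fv}
\Pr_{\bs\sim\cP^n}\left[\DM\ge c\left(\gamma\log(n)\log(n/\delta)+\sqrt{\frac{\log(1/\delta)}{n}}\right)\right]\le\delta .
\end{equation}
Their proof is a recursion that alternately shrinks the dataset and clamps the range of the function.

The simplest earlier proof that we know is due to Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20}, and improves the first term to $\gamma\log(n)\log(1/\delta)$. It passes to leave-one-out functions, pads $n$ to a power of two, and telescopes each function along nested dyadic partitions of $[n]$. Each block is handled by a moment form of McDiarmid's inequality together with the Marcinkiewicz--Zygmund inequality. These estimates are summed over blocks and levels, and Hoeffding's inequality bounds the remaining term.

Nguyen-Cung and Nguyen \cite{NN26a} recently improved the first term to $\gamma\log(1/\delta)$. Starting from the same leave-one-out functions, they center them a second time, transfer the problem to the Boolean cube, and control a centering error created by the transfer. On the cube they bound an exponential moment by counting the fixed points of a random map and applying the Poincar\'e and McDiarmid inequalities. Their second proof \cite{NN26b} covers Hilbert-valued functions and uses a weak type $(1,1)$ estimate and Marcinkiewicz interpolation.

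\subsection{Our contribution}
We give a short, self-contained proof of the following strengthening of eq.~\eqref{eq:fv}. Write $\|X\|_p=(\E|X|^p)^{1/p}$ and $H_n=1+\frac12+\cdots+\frac1n$.

\begin{thm}\label{thm:main}
Suppose that $M\colon Z^n\times Z\to[0,1]$ is $\gamma$-uniformly stable, and let $\bs\sim\cP^n$ for an arbitrary distribution $\cP$ over $Z$. For every $p\ge2$,
\begin{equation}\label{eq:moment}
\|\DM\|_p\le2\gamma p\sqrt{H_n}+\sqrt{p/n} .
\end{equation}
Consequently, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
\Pr_{\bs\sim\cP^n}\left[\DM\ge10\,\gamma\sqrt{\log n}\,\log(1/\delta)+3\sqrt{\frac{\log(1/\delta)}{n}}\right]\le\delta .
\end{equation}
\end{thm}

Since $\sqrt{\log n}\le\log n$ and $\log(1/\delta)\le\log(n/\delta)$, this gives eq.~\eqref{eq:fv} with $c=10$. It also improves the first term of \cite{BKZ20} by a factor of $\sqrt{\log n}$. It does not reach the order of the bound $\|\DM\|_p\le33\gamma p+\sqrt{2p/n}$ of \cite[Corollary 1]{NN26a}, although eq.~\eqref{eq:moment} is numerically the smaller of the two for all $n\le10^{100}$.

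\paragraph{Proof approach:}
We write the centered output of $M$ as a sum of martingale increments, one for each sample. An increment is easy to analyze when it is evaluated at a sample revealed after it. The new observation is that, on average over the order in which the samples are revealed, these easy evaluations account for the whole error up to $2\gamma$ (Lemma~\ref{lem:order}). Its proof is a swap of two entries of a permutation.

This identity takes the place of the multiscale decompositions in \cite{FV19,BKZ20} and of the leave-one-out reduction. What remains is one explicit double sum. A single computation bounds it and yields both the stability term and the sampling term (Lemma~\ref{lem:double}). The only concentration tool is a standard martingale inequality, whose few lines of proof we include.

\subsection{Applications}
The applications in \cite{FV19} to convex optimization and private prediction use eq.~\eqref{eq:fv} as a black box, so they follow from Theorem~\ref{thm:main} as well. In addition, the proof needs stability only in the $p$-th moment. In Section~\ref{sec:apps} we deduce eq.~\eqref{eq:moment} under that weaker assumption. Yuan and Li \cite{YL23} proved a bound of this kind with a factor of $\log n$ by adapting \cite{BKZ20}, while the main theorems of \cite{NN26a,NN26b} assume worst-case bounds on the sensitivity.

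\subsection{Other related work}
Several ingredients of the proof are borrowed. Centering the output function comes from \cite{FV18,FV19}. Telescoping conditional expectations, and nesting one moment inequality inside another, come from \cite{BKZ20}. The increments are those of the method of bounded differences \cite{McD89}. Averaging over permutations and appealing to convexity is Hoeffding's device for $U$-statistics \cite{Hoe63}, and our weights can be viewed as inverse probability weights \cite{HT52}. The martingale inequality appears in the work of Rio \cite{Rio09}. For the sharpness of the rate $\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ see \cite{Dew26,NN26b}.

\section{Preliminaries}
All functions are assumed measurable. We write $\bs^{i\gets z}$ for the dataset $\bs$ with its $i$-th entry replaced by $z$.

\begin{defn}
A function $M\colon Z^n\times Z\to\mathbb{R}$ is $\gamma$-uniformly stable if $|M(\bs,z)-M(\bs^{i\gets z'},z)|\le\gamma$ whenever $\bs\in Z^n$, $i\in[n]$ and $z,z'\in Z$.
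\end{defn}

In the following inequality the initial term $X_0$ need not have mean zero, and it is not multiplied by $p-1$.

\begin{lem}[\cite{Rio09}]\label{lem:mart}
Let $p\ge2$, and let $X_0,\ldots,X_m$ be bounded random variables with $\E[X_j\mid X_0,\ldots,X_{j-1}]=0$ for all $j\ge1$. Then
\[
\Bigl\|\sum_{j=0}^mX_j\Bigr\|_p^2\le\|X_0\|_p^2+(p-1)\sum_{j=1}^m\|X_j\|_p^2 .
\]
\end{lem}
\begin{proof}
By induction it suffices to show that $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ when $\E[V\mid U]=0$. This is clear if $\|U\|_p=0$. Otherwise let $F(t)=\E|U+tV|^p$ and $\phi=F^{2/p}$. Jensen's inequality gives $F(t)\ge F(0)>0$ for all real $t$, so $\phi'(0)=0$. Using $2/p\le1$ and then H\"older's inequality,
\[
\phi''\le\tfrac2pF^{2/p-1}F''=2(p-1)\,F^{2/p-1}\,\E\bigl[|U+tV|^{p-2}V^2\bigr]\le2(p-1)\|V\|_p^2 .
\]
Hence $\phi(1)\le\phi(0)+(p-1)\|V\|_p^2$.
\end{proof}

\paragraph{Estimation error:}
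Given $M$ and $\cP$ as in Theorem~\ref{thm:main}, put $L(\bs,z)\doteq M(\bs,z)-\E_\cP[M(\bs)]$. Then $|L|\le1$, the function $L$ is $2\gamma$-uniformly stable, and $\E_{z\sim\cP}[L(\bs,z)]=0$ for every $\bs$. The estimation error is the absolute value of $\cE_\bs[L(\bs)]=\frac1n\sum_{i\in[n]}L(\bs,s_i)$.

\section{Proof of the Main Result}

\subsection{Overview of our approach}
Reveal the samples in a random order $x_1,\ldots,x_n$, and let $D_j$ be the change in the expected value of the function $L(\bs)$ when $x_j$ is revealed. The empirical mean of $L(\bs)$ is the average value of $\sum_jD_j$ at the last sample $x_n$. When $D_j$ is formed, each of the $n-j$ hidden samples is equally likely to come last, so we may average $D_j$ over all of them. This average has size about $\gamma/\sqrt{n-j}$. These sizes add in squares, which gives $\gamma\sqrt{H_n}$.

\subsection{Revealing the samples in a random order}
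For a permutation $\pi$ of $[n]$ write $x_k\doteq s_{\pi(k)}$. For $0\le j\le n$, let $L_j(z)$ be the integral of $L(\bs,z)$ over the samples $x_{j+1},\ldots,x_n\sim\cP$, with $x_1,\ldots,x_j$ and $z$ held fixed. The samples keep their positions in $\bs$, so $M$ need not be symmetric. Let
\[
D_0\doteq L_0,\qquad D_j\doteq L_j-L_{j-1}\quad(1\le j\le n),\qquad\text{so that}\qquad L(\bs,z)=\sum_{j=0}^nD_j(z).
\]
By $D_j(x_k)$ we mean the function $D_j$, formed first, evaluated at $z=x_k$. The increments have three properties.
\begin{enumerate}
\item[(a)] The function $D_j$ is determined by $\pi(1),\ldots,\pi(j)$ and $x_1,\ldots,x_j$.
\item[(b)] $D_j(z)$ integrates to zero over $z\sim\cP$, because $L$ does. For $j\ge1$ it also integrates to zero over $x_j\sim\cP$, because $L_{j-1}$ is the integral of $L_j$ over $x_j$.
\item[(c)] $|D_0|\le1$. For $j\ge1$ we have $|D_j|\le2\gamma$, because replacing $x_j$ moves $L_j(z)$ by at most $2\gamma$.
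\end{enumerate}

\begin{lem}\label{lem:order}
For every fixed $\bs\in Z^n$ and a uniformly random permutation $\pi$,
\[
\cE_\bs[L(\bs)]=\E_\pi\bigl[D_n(x_n)+Y_\pi\bigr],\qquad\text{where}\qquad Y_\pi\doteq\sum_{0\le j<k\le n}\frac{D_j(x_k)}{n-j} .
\]
\end{lem}
\begin{proof}
Since $\pi(n)$ is uniform in $[n]$,
\[
\cE_\bs[L(\bs)]=\E_\pi[L(\bs,x_n)]=\sum_{j=0}^n\E_\pi[D_j(x_n)] .
\]
Let $j<k\le n$. Swapping $\pi(k)$ and $\pi(n)$ preserves the distribution of $\pi$ and, by (a), leaves the function $D_j$ unchanged. Thus $\E_\pi[D_j(x_n)]=\E_\pi[D_j(x_k)]$. For each $j<n$, average this equality over the $n-j$ values of $k$ and substitute it above.
\end{proof}

\subsection{The moment bound on estimation error}
We now fix the order and let the dataset be random. All norms are taken over $\bs\sim\cP^n$.

\begin{lem}\label{lem:double}
For every fixed $\pi$ and every $p\ge2$,
\[
\|Y_\pi\|_p^2\le\frac{p-1}{n}+4\gamma^2(p-1)^2H_n .
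\]
\end{lem}
\begin{proof}
The samples $x_1,\ldots,x_n$ are independent with distribution $\cP$. Write
\[
Y_\pi=\sum_{k=1}^nW_k,\qquad W_k\doteq\sum_{j=0}^{k-1}\frac{D_j(x_k)}{n-j} .
\]
By (a) and (b), Lemma~\ref{lem:mart} applies to both sums. In the first, $W_k$ is a function of $x_1,\ldots,x_k$ that integrates to zero over $x_k$, and we take $X_0=0$. In the second, the $j$-th term is a function of $x_k,x_1,\ldots,x_j$ that, for $j\ge1$, integrates to zero over $x_j$. Together with (c), this gives
\[
\|Y_\pi\|_p^2\le(p-1)\sum_{k=1}^n\|W_k\|_p^2\le(p-1)\sum_{k=1}^n\left(\frac1{n^2}+(p-1)\sum_{j=1}^{k-1}\frac{4\gamma^2}{(n-j)^2}\right).
\]
Each $j\in[n-1]$ occurs for exactly $n-j$ values of $k$, and $\sum_{j=1}^{n-1}\frac1{n-j}\le H_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:order}, the triangle inequality, (c) and Lemma~\ref{lem:double},
\[
\|\DM\|_p\le\E_\pi\bigl[\|D_n(x_n)\|_p+\|Y_\pi\|_p\bigr]\le2\gamma+2\gamma(p-1)\sqrt{H_n}+\sqrt{p/n} .
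\]
As $H_n\ge1$, this proves eq.~\eqref{eq:moment}. Now take $p=2\log(1/\delta)\ge2$, and let $B$ be the right-hand side of eq.~\eqref{eq:moment}. Markov's inequality for $\DM^p$ gives $\Pr[\DM\ge\sqrt e\,B]\le e^{-p/2}\le\delta$. Since $H_n\le2\log n$ and $\sqrt{2e}<2.5$, the value $\sqrt e\,B$ is at most the threshold in eq.~\eqref{eq:tail}.
\end{proof}

\section{Applications}\label{sec:apps}
The same proof covers algorithms that are stable only on average over the data.

\begin{cor}
Let $M\colon Z^n\times Z\to[0,1]$ and $p\ge2$. Let $\bs\sim\cP^n$ and $z,z'\sim\cP$ be independent, and suppose that for every $i\in[n]$,
\[
\|M(\bs,z)-M(\bs^{i\gets z'},z)\|_p\le\gamma\qquad\text{and}\qquad\|M(\bs,s_i)-M(\bs^{i\gets z'},s_i)\|_p\le\gamma .
\]
Then $\|\DM\|_p\le2\gamma p\sqrt{H_n}+\sqrt{p/n}$.
\end{cor}
\begin{proof}
Uniform stability was used only to obtain $\|D_j(x_k)\|_p\le2\gamma$ for $1\le j<k\le n$ and for $j=k=n$. Fix $\pi$ and such a pair $(j,k)$, and let $i=\pi(j)$. Let $\bt$ be obtained from $\bs$ by replacing $x_{j+1},\ldots,x_n$ with fresh samples. Then $\bt\sim\cP^n$ and
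\[
D_j(x_k)=\E\bigl[L(\bt,x_k)-L(\bt^{\,i\gets z'},x_k)\bigm|\bs\bigr].
\]
By Jensen's inequality and the definition of $L$,
\[
\|D_j(x_k)\|_p\le\|M(\bt,x_k)-M(\bt^{\,i\gets z'},x_k)\|_p+\|M(\bt,z)-M(\bt^{\,i\gets z'},z)\|_p .
\]
The last term is at most $\gamma$ by the first assumption. If $j<k$, then $x_k$ is independent of $(\bt,z')$, and the first assumption bounds the other term too. If $j=k=n$, then $x_k=t_i$, and the second assumption bounds it.
\end{proof}

\end{document}
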